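\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Tight iteration bounds for dynamic cut aggregation\\ in L-shaped algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case number of iterations of L-shaped algorithms with dynamic cut aggregation. Consider $N$ scenarios, each with at most $p$ linear pieces, that depend on the first stage through $d$ linear forms. Suppose that aggregates contain at most $L\ge2$ scenarios, and let $r=\min\{L,d\}$. If every iteration retains its cuts, or only the violated cuts and the sum of all cuts, then the worst case is $(\Theta(N/r))^r p^r$. In fixed dimension this is polynomial in $N$ for every dynamic scheme, whereas the bound of Biel and Johansson counts exponentially many aggregates. If satisfied cuts are discarded, as in their algorithm, then the worst case is $(\Theta(N/L))^L p^r$, and more than $2^{N-1}$ iterations are possible with one first-stage variable. All hidden constants are absolute. The lower bounds come from a problem on which the single-cut algorithm behaves like a counter. This problem also shows that, for simple recourse with $m$ rows, the classical bound of Birge and Louveaux is attained up to a factor that depends only on $m$.
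\end{abstract}

\section{Introduction}

Two-stage stochastic programs describe decisions that must be made before uncertain data are observed. When there are many scenarios, such programs are commonly solved by the L-shaped algorithm~\cite{vsw}. The algorithm alternates between a master problem, which proposes a decision, and scenario subproblems, which return cutting planes. The cuts of an iteration can be summed into one~\cite{vsw}, kept separate~\cite{bl}, or summed within groups~\cite{tns}.

Biel and Johansson~\cite{bj} introduced a formulation in which the groups may change freely between iterations. Their main complexity theorem counts the cuts of every group that could be formed, which gives a sum that is exponential in the number of scenarios. In this work, we replace that theorem by matching upper and lower bounds. The answer turns out to depend on how the algorithm treats cuts that the current iterate already satisfies. If these cuts are discarded, the exponential growth is real. If one extra inequality is stored per iteration, every dynamic scheme becomes polynomial in fixed dimension. In both cases we identify the exact exponents.

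Section~\ref{sec:prelim} fixes the algorithm and its parameters, and Section~\ref{sec:review} reviews the earlier bounds. We state the complexity results in Section~\ref{sec:main}. Section~\ref{sec:schemes} describes the aggregation schemes that attain them, and Section~\ref{sec:discussion} concludes. The proofs are collected in the appendices.

\section{Cut aggregation in L-shaped algorithms}
\label{sec:prelim}

Write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$. We study the problem
\begin{equation}\label{eq:sp}
  \min_{x\in X}\ c^Tx+Q(x),\qquad Q=\sum_{s=1}^N f_s,\qquad
  f_s(x)=\pi_s\min\{q_s^Ty : Wy=h_s-T_sx,\ y\ge0\},
\end{equation}
where $\pi_s$ is the probability of scenario $s$. We assume that $X\subset\R^n$ is a nonempty polytope on which every $f_s$ is finite, so that no feasibility cuts are needed. The dual polyhedron of scenario $s$ is $\Lambda_s=\{\lambda: W^T\lambda\le q_s\}$, and $m$ is the number of rows of $W$. We say that the problem has \emph{simple recourse} if $W=[I,-I]$ and all $T_s$ are equal.

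\subsection{The L-shaped algorithm with dynamic aggregation}

The master problem of~\cite{bj} has one variable $\theta_s$ per scenario. It minimizes $c^Tx+\sum_s\theta_s$ subject to $x\in X$ and the stored cuts. Let $(x^k,\theta^k)$ be the optimal solution returned at iteration $k$. Initially, $x^1$ minimizes $c^Tx$ over $X$ and $\theta^1_s=-\infty$. An optimal dual solution $\lambda_{s,k}$ of subproblem $s$ at $x^k$ gives the affine function
\[
  \ell_{s,k}(x)=\pi_s\lambda_{s,k}^T(h_s-T_sx),\qquad
  \ell_{s,k}\le f_s,\qquad \ell_{s,k}(x^k)=f_s(x^k).
\]
For $B\subseteq[N]$, we write $\theta_B$, $f_B$ and $\ell_{B,k}$ for the corresponding sums over $s\in B$.

If $\theta^k_{[N]}\ge Q(x^k)$, then $x^k$ is optimal and the algorithm stops. Otherwise, it selects a partition $\cS^k$ of $[N]$ into \emph{aggregates}. Each $B\in\cS^k$ gives the cut
\begin{equation}\label{eq:cut}
  \theta_B\ge\ell_{B,k}(x).
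\end{equation}
The aggregate is \emph{violated} if $\theta^k_B<f_B(x^k)$. At least one aggregate is violated, because the algorithm did not stop. Inequality~\eqref{eq:cut} with $B=[N]$ is called the \emph{total cut}.

\begin{definition}
Under the \emph{discarding rule}, an iteration stores the cuts of the violated aggregates only. Under the \emph{retaining rule}, it stores in addition either the cuts of all remaining aggregates or the total cut.
\end{definition}

The algorithm in~\cite{bj} uses the discarding rule. Under the retaining rule, the master problem implies all earlier total cuts. A \emph{run} is an execution of the algorithm with any choice of partitions and of optimal solutions. Its \emph{length} $K$ is the number of iterations, not counting the one that stops. A run is \emph{static} if its partition never changes. The single-cut and multi-cut algorithms are the static cases with one and $N$ aggregates.

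\subsection{Parameters}

Our bounds use three parameters besides $N$.

\begin{definition}
The \emph{aggregation level} of a run is the size of its largest aggregate.
\end{definition}

\begin{definition}
The \emph{coupling rank} of~\eqref{eq:sp} is the rank of the matrix obtained by stacking $T_1,\dots,T_N$.
\end{definition}

The coupling rank $d$ is at most $n$, and it is at most $m$ when all $T_s$ are equal. Fix $P\in\R^{d\times n}$ with the same row space as the stacked matrix. All functions $f_s$ and $\ell_{s,k}$ depend on $x$ only through $Px$.

\begin{definition}
A run has \emph{cell number} at most $p$ if every scenario $s$ has at most $p$ pairwise disjoint convex subsets of $\R^d$, called cells, that together contain all points $Px^k$, and such that $\ell_{s,j}(x^k)=f_s(x^k)$ whenever $Px^j$ and $Px^k$ lie in the same cell.
\end{definition}

Informally, $p$ counts the linear pieces of one scenario. If the subproblem solver returns the first optimal vertex of $\Lambda_s$ in a fixed order, we can group the points of $PX$ by the returned vertex. The cell number is then at most the largest number of vertices of any $\Lambda_s$. For an arbitrary solver, we group the points by their optimal face, and the cell number is at most the largest number of nonempty faces. For simple recourse each $\Lambda_s$ is a box, so every run has cell number at most $3^m$.

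\section{Review of worst-case bounds}
\label{sec:review}

We recall the known iteration bounds in the above notation and point out what they leave open.

\subsection{Static aggregation}

Birge and Louveaux~\cite{bl} use the \emph{slope number} $b$, the largest number of slopes of a scenario function along a line parallel to an axis. They state the bound $[1+N(b-1)]^m$ for the single-cut algorithm and $1+N(b^m-1)$ for the multi-cut algorithm. Biel and Johansson~\cite[Theorem~2.2]{bj} extend these to a static partition $\cS$, with the bound
\begin{equation}\label{eq:oldstatic}
  1+\sum_{B\in\cS}[1+|B|(b-1)]^m-|\cS|.
\end{equation}
These arguments count the cuts that exist. They do not show that a sequence of master solutions can generate that many. Moreover, $b$ and $m$ do not suffice when $T_s$ depends on the scenario, as we show in Corollary~\ref{cor:single}. This is why we work with $p$ and $d$.

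\subsection{Dynamic aggregation}

For arbitrary dynamic schemes, \cite[Theorem~4.2]{bj} states the bound
\begin{equation}\label{eq:olddynamic}
  2+\sum_{a=1}^N\binom Na[1+a(b-1)]^m-B_N-|\cS^1|,
\end{equation}
where $B_N$ is the $N$th Bell number. Corollary~4.3 of that paper truncates the sums when the aggregation level is restricted. Expression~\eqref{eq:olddynamic} cannot hold as printed, because $B_N$ eventually exceeds the sum. For $N=7$, $b=2$ and $m=1$, the sum is $575$ while $B_7=877$. Without the Bell number, the expression is exponential in $N$ for all $b$ and $m$.

Other methods that change the scenario groups include adaptive aggregation~\cite{tns}, adaptive cuts~\cite{rlm} and refinement chains~\cite{hms}. We are not aware of matching iteration bounds for any of them, or of an improvement of~\eqref{eq:olddynamic}.

\subsection{Related techniques}

Cut consolidation~\cite{wk} places the total cut in a multi-cut master problem in order to reduce its size. The retaining rule uses the same inequality. Bounds in terms of a target accuracy form a separate line of work; see~\cite{blz} for L-shaped variants and~\cite[Section~3.3]{nesterov} for a hard instance for Kelley's method. Our first construction borrows the general idea of nested scales from Klee and Minty~\cite{km}.

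Our upper bounds use the quantity
\[
  \Phi(a)=\sum_{j=0}^{\min\{a,d\}}\binom aj(p-1)^j.
\]
Mont\'ufar, Ren and Zhang~\cite[Theorem~3.6]{mrz} showed that this is the largest number of pieces of a sum of $a$ convex functions on $\R^d$ with $p$ linear pieces each. The version for disjoint convex sets that we need is a special case of a theorem of Bulavka, Goodarzi and Tancer~\cite[Theorem~10]{bgt}. It is stated, with a short proof, in Appendix~\ref{app:cells}.

\section{Complexity of dynamic cut aggregation}
\label{sec:main}

We first bound the length of an arbitrary run. We then show that the bounds have the right order in all four parameters.

\subsection{Convergence}

\begin{theorem}\label{thm:upper}
Consider a run with cell number at most $p$ on a problem of coupling rank at most $d$. Let $\mathcal B$ be the family of aggregates that it uses. Under either rule,
\begin{equation}\label{eq:upperany}
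  K\le 1+\sum_{B\in\mathcal B}\Phi(|B|)-|\cS^1|.
\end{equation}
Under the retaining rule, the $K$ total cuts are distinct, and
\begin{equation}\label{eq:upperret}
  K\le\Phi(N).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Inequality~\eqref{eq:upperany} is a repaired form of the counting argument in~\cite{bj}. It has the shape of~\eqref{eq:oldstatic} for static runs, and it gives $1+N(p-1)$ for the multi-cut algorithm. Inequality~\eqref{eq:upperret} removes the sum over aggregates altogether. In the terms of~\eqref{eq:olddynamic}, only the summand $a=N$ is needed.

\subsection{Complexity}

Let $K_{\rm ret}$ and $K_{\rm dis}$ be the largest lengths of runs under the retaining and the discarding rule. The maxima are taken over all problems with $N$ scenarios and coupling rank at most $d$, and all runs with aggregation level at most $L$ and cell number at most $p$. Level $L=1$ allows only one partition, so we assume $L\ge2$. The following is our main result.

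\begin{theorem}\label{thm:main}
Let $2\le L\le N$, $d\ge1$, $p\ge2$ and $r=\min\{L,d\}$. Then
\begin{align}
  \Big(\frac{N}{9r}\Big)^{r}p^{r}\ \le\ &K_{\rm ret}\ \le\ \Big(\frac{eN}{r}\Big)^{r}p^{r},\label{eq:ret}\\
  \Big(\frac{N}{18L}\Big)^{L}p^{r}\ \le\ &K_{\rm dis}\ \le\ \Big(\frac{2eN}{L}\Big)^{L}p^{r}.\label{eq:dis}
\end{align}
The lower bound in~\eqref{eq:ret} is attained with partitions that are fixed in advance, whichever optimal solutions the master problem and the subproblems return. For $p=2$, both lower bounds are attained by simple recourse problems with $r$ rows.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Simple recourse problems have $d\le m$ and $p\le3^m$, and rows without cost can be added freely. Theorems~\ref{thm:upper} and~\ref{thm:main} therefore give the following comparison.

\begin{corollary}\label{cor:simple}
Fix $m\ge1$ and $L\ge2$. On simple recourse problems with $m$ rows, the worst-case length of a run with aggregation level at most $L$ is
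\begin{itemize}
  \item $O(N)$ for static aggregation,
  \item $\Theta(N^{\min\{L,m\}})$ for dynamic aggregation under the retaining rule,
  \item $\Theta(N^L)$ for dynamic aggregation under the discarding rule.
\end{itemize}
With no restriction on the level, it is $\Theta(N^m)$ under the retaining rule.
\end{corollary}

\subsection{Practical complexity}

The retaining rule is inexpensive. The master can form the total cut from the aggregates it receives, and it needs to store at most one extra row per iteration.

A small aggregation level offers much less protection to a dynamic scheme than to a static one. By~\eqref{eq:ret}, aggregates of size $\max\{d,2\}$ can already be as slow as the single-cut algorithm. On the other hand, a good dynamic scheme can be fast with only two aggregates. In each iteration some scenario has $\theta^k_s<f_s(x^k)$. If we separate that scenario from the others, then no pair of a scenario and a cell is selected twice, so $K\le Np$.

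\section{Worst-case aggregation schemes}
\label{sec:schemes}

The lower bounds are built in three steps. We find a long single-cut run, reproduce it with small aggregates, and then delay each of its iterations by means of discarded cuts.

\subsection{Full aggregation}

In the first problem, each coordinate acts as a digit of a counter. A cut advances one digit to the next linear piece. After two such advances, the cuts that held the less significant digits in place become slack, and these digits return to zero. We call a function $w(\beta-x_i)^+$ with $w>0$ a \emph{hinge}.

\begin{proposition}\label{prop:counter}
Let $r\ge1$, $\kappa\ge2$ and $M=2(\kappa-1)\kappa^{r-1}$, so that $M\ge\kappa^r$. There are breakpoints $1<\beta_1<\dots<\beta_{2\kappa-1}<U$, weights $w_{ij}>0$ and a vector $c$ such that every single-cut run on
\begin{equation}\label{eq:hinges}
  X=[1,U]^r,\qquad Q(x)=\sum_{i=1}^r\sum_{j=1}^{2\kappa-1}w_{ij}(\beta_j-x_i)^+
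\end{equation}
has length at least $M+1$. Moreover, $x^1=(1,\dots,1)$, $x^2=(U,\dots,U)$, and each of $x^1,\dots,x^{M+1}$ lies in an open box of the breakpoint grid that is the same for all runs.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The hinges can be distributed over the scenarios in any way. First, take $r=m$ and $\kappa=\lfloor(N+1)/2\rfloor$, and give scenario $j$ the $j$th hinge of every coordinate. Second, take $\kappa=2$ and give each hinge its own scenario. We obtain the two parts of the next statement.

\begin{corollary}\label{cor:single}
For $N\ge3$, there is a simple recourse problem with $m$ rows on which every single-cut run has length at least $\lfloor(N+1)/2\rfloor^m$. If $T_s$ may depend on $s$, there is a problem with $W=[1,-1]$ on which every single-cut run has length at least $2^{\lfloor N/3\rfloor}$.
\end{corollary}

Both problems have $b=2$. For odd $N$, the first comes within a factor $2^m$ of the bound $(N+1)^m$ of~\cite{bl}. The second shows that the exponent $m$ is not valid for scenario-dependent $T_s$.

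\subsection{Path aggregation}

Next, we distribute the hinges of each coordinate along a path of scenarios. One scenario from each path joins a central aggregate, and the others are matched in adjacent pairs. A pair generates the same cut whenever it is used. As a result, the master learns nothing about $Q$ beyond the total cuts.

\begin{proposition}\label{prop:path}
Let $r,\nu\ge1$, $p\ge2$ and $N\ge r(2\nu-1)$. Suppose that $\kappa=\lfloor\nu p/2\rfloor\ge2$, and let $M=2(\kappa-1)\kappa^{r-1}$. There is a problem with $N$ scenarios, coupling rank $r$ and $p$ vertices in each $\Lambda_s$, and a fixed sequence of partitions of level at most $\max\{r,2\}$, such that:
\begin{enumerate}
  \item[(a)] Every run under the retaining rule has length at least $M+1$.
  \item[(b)] Some run under the discarding rule has length at least $M+1$. In each of its iterations $3,\dots,M+1$, exactly one aggregate is violated, and this aggregate has size $r$.
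\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Stalling aggregation}

Under the discarding rule, the master can evade a new cut by redistributing $\theta$ while $x$ stays fixed. The proof of~\eqref{eq:dis} inserts many such iterations into the run of Proposition~\ref{prop:path}(b). The effect is already visible with one variable and small data.

\begin{proposition}\label{prop:stall}
For $2\le L\le N$, there are problems with $X=[0,4]$ and $W=[1,-1]$ that admit the following runs under the discarding rule, both with cell number at most two:
\begin{enumerate}
  \item[(a)] a run of length greater than $2^{N-1}$, with at most two aggregates per iteration;
  \item[(b)] a run of level at most $L$ and length at least $\sum_{a=1}^{L}\binom{\lfloor N/2\rfloor-1}{a}$, in which every master solution after the initial one is a vertex.
\end{enumerate}
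\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For $d=1$ and $p=2$, inequality~\eqref{eq:upperany} gives $K\le(N+2)2^{N-1}$, so the base of the exponential in (a) is exact. Under the retaining rule, \eqref{eq:upperret} gives $K\le N+1$ for the same parameters.

\section{Discussion and conclusion}
\label{sec:discussion}

\subsection{Discussion}

Biel and Johansson suggested, by comparing their upper bounds, that dynamic aggregation has a worse worst case than static aggregation. Corollary~\ref{cor:simple} proves this at every fixed level $L\ge2$, provided that $m\ge2$ or that satisfied cuts are discarded.

The lower bounds have limitations. The partitions are chosen adversarially, and we make no claim about the particular heuristics tested in~\cite{bj}. The counter uses coefficients of very different magnitudes and concerns exact termination. The stalling runs of Proposition~\ref{prop:stall} are insensitive to the stopping tolerance, since the lower and upper bounds remain at $1$ and $2$ throughout the stall. However, these runs and the lower bound in~\eqref{eq:dis} select $\theta^k$ among several optimal solutions. We do not determine the worst case of the discarding rule under a prescribed tie-breaking rule for the master. We have also not optimized the constants in Theorem~\ref{thm:main}.

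\subsection{Conclusion}

We have given matching bounds for dynamic cut aggregation in terms of the scenario count, the aggregation level, the coupling rank and the cell number. The exponent of $N$ is $L$ when satisfied cuts are discarded and $\min\{L,d\}$ when they are retained. Implementations that change the partition between iterations can obtain the better guarantee by storing the total cut.

\appendix

\section{Proofs}
\label{app:proofs}

We prove Theorem~\ref{thm:upper} first, then the three propositions, and finally Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sigma^k_s\in[p]$ be the index of the cell of scenario $s$ that contains $Px^k$. Suppose that $j<k$, that $\sigma^j$ and $\sigma^k$ agree on $B$, and that the master at iteration $k$ implies $\theta_B\ge\ell_{B,j}(x)$. Then
\begin{equation}\label{eq:norepeat}
  \theta^k_B\ge\ell_{B,j}(x^k)=f_B(x^k).
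\end{equation}
The cut of a violated aggregate is always stored. By~\eqref{eq:norepeat}, each pair $(B,\sigma^k|_B)$ therefore occurs at most once with $B\in\cS^k$ violated. Lemma~\ref{lem:cells} allows at most $\Phi(|B|)$ pairs for each $B$. The first iteration uses $|\cS^1|$ pairs, and each of the other $K-1$ uses at least one. This proves~\eqref{eq:upperany}.

Under the retaining rule, the master implies all earlier total cuts. If $\sigma^j=\sigma^k$ or $\ell_{[N],j}=\ell_{[N],k}$ for some $j<k$, then~\eqref{eq:norepeat} holds with $B=[N]$, and iteration $k$ stops. Hence the first $K$ total cuts are distinct, and so are $\sigma^1,\dots,\sigma^K$. Lemma~\ref{lem:cells} gives~\eqref{eq:upperret}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put $J=2\kappa-2$, $R=4^{J(r+1)}+1$, $U=2R^J$ and $\eta_i=4^{-Ji}$. Define
\[
  \phi_j(\xi)=4^{-j}\big(1-\xi/R^{j+1}\big)\quad(0\le j<J),\qquad \phi_J=0.
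\]
We use three facts that follow directly from these definitions.
\begin{enumerate}
  \item[(F1)] All $\phi_j\le1$ on $[1,U]$. Also, $\sum_i\eta_i<1$ and $\sum_{h>i}\eta_h\le2\cdot4^{-J}\eta_i$.
  \item[(F2)] If $j<J$ and $R^j\le\xi\le2R^j$, then $\phi_j(\xi)\ge4^{-j}/2$, while $\phi_{j'}(\xi)\le4^{-j}/4$ for $j'\ne j$.
  \item[(F3)] If $\xi\ge R^J$, then all $\phi_j(\xi)\le0$.
\end{enumerate}

\emph{Step 1: the states.}
Let $\cT$ be the set of $t\in\{0,\dots,J\}^r$ such that $t_r<J$ and such that, whenever $t_i$ is odd, $t_h=J$ for all $h<i$. Since $J$ is even, a state has at most one odd digit. Let $o=o(t)$ be its index, with $o=1$ if there is none. There are $(\kappa-1)\kappa^{r-1}$ states with only even digits. Adding one to the lowest-indexed digit that is below $J$ maps them bijectively to the other states. Hence $|\cT|=M$.

Write $u\prec t$ if $u_i<t_i$ at the largest index $i$ where $u$ and $t$ differ. This index satisfies $i\ge o(t)$, since two states that share an odd digit agree below it. Set
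\[
  \ell_t(x)=\sum_{i=1}^r\eta_i\phi_{t_i}(x_i).
\]

\emph{Step 2: the intended iterates.}
For $t\in\cT$, define $x=x(t)$ as follows. For $i=r,r-1,\dots,o$, let
\[
  G_i=\sum_{h>i}\eta_h\phi_{t_h}(x_h),\qquad
  x_i=\begin{cases}1,&t_i=0,\\ R^{t_i}\big(1+4^{t_i-1}G_i/\eta_i\big),&t_i>0.\end{cases}
\]
For $i<o$, let $x_i=R^J$. Downward induction with (F1) and (F2) gives $0\le G_i\le2\cdot4^{-J}\eta_i$ and
\begin{equation}\label{eq:location}
  R^{t_i}\le x_i\le\tfrac32R^{t_i}\qquad\text{for all } i.
\end{equation}
Since $t_r<J$, we have $G_i>0$ for $o\le i<r$. Consequently, $x_i>R^J$ whenever $i\ge o$ and $t_i=J$. The definition of $x_i$ also gives
\begin{equation}\label{eq:root}
  \eta_i\phi_{t_i-1}(x_i)+G_i=0\qquad\text{if } i\ge o\text{ and }t_i>0.
\end{equation}

We claim that $\ell_u(x(t))\le0$ for all states $u\prec t$. Let $i\ge o$ be the largest index where they differ. If $u_i\le t_i-2$, then $x_i\ge R^{u_i+2}$, so
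\[
  \eta_i\phi_{u_i}(x_i)\le-4^{-J(r+1)}(R-1)=-1.
\]
The other terms of $\ell_u(x)$ sum to less than one by (F1). If $u_i=t_i-1$, the terms with index at least $i$ sum to zero by~\eqref{eq:root}, and one of $u_i,t_i$ is odd. If $u_i$ is odd, the lower terms vanish because $u_h=J$ for $h<i$. If $t_i$ is odd, then $i=o$, and the lower terms are nonpositive by (F3). This proves the claim.

\emph{Step 3: the objective.}
For each $i$ with $t_i>0$, we define a state $u^i\prec t$. For $i\ge o$, let
\[
  u^i=(J,\dots,J,\,t_i-1,\,t_{i+1},\dots,t_r).
\]
For $i<o$, the state $u^o$ has only even digits, and we obtain $u^i$ by changing its $i$th digit from $J$ to $J-1$. In both cases, $\ell_{u^i}$ is independent of $x_1,\dots,x_{i-1}$ and strictly decreasing in $x_i$. It vanishes at $x(t)$, by~\eqref{eq:root} and $\phi_{J-1}(R^J)=0$.

Suppose that $x\in X$ satisfies $\ell_u(x)\le0$ for all $u\prec t$ and agrees with $x(t)$ in the coordinates above $i$. Then $x_i\ge x_i(t)$. This follows from $\ell_{u^i}(x)\le0$ if $t_i>0$, and from $x_i\ge1$ otherwise. Together with Step~2, this shows that $(x(t),0)$ is the lexicographic minimum of
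\[
  \{(x,\vartheta): x\in X,\ \vartheta\ge0,\ \vartheta\ge\ell_u(x)\text{ for }u\prec t\}
\]
in the order $\vartheta,x_r,\dots,x_1$. Let $c_i=\varepsilon^{r+1-i}$. For small $\varepsilon>0$, this vertex has a strictly smaller value of $c^Tx+\vartheta$ than every other vertex. Fix an $\varepsilon$ that works for all $t\in\cT$ and also gives $c_i<\eta_i/R$ for all $i$. Then $x(t)$ is the unique minimizer over $X$ of
\begin{equation}\label{eq:model}
  c^Tx+\max\big(\{0\}\cup\{\ell_u(x):u\prec t\}\big).
\end{equation}

\emph{Step 4: removing ties.}
The coordinates $x_i(t)=R^J$ with $i<o$ lie where $\phi_{J-1}$ and $\phi_J$ meet. We cover this point with one more piece. Choose $\omega\in(R^J,U)$ smaller than every coordinate $x_i(t)$ that exceeds $R^J$. For $\delta>0$, let
\[
  \psi(\xi)=\delta(\omega-\xi),\qquad g=\max\{\phi_0,\dots,\phi_J,\psi\},\qquad Q(x)=\sum_i\eta_ig(x_i).
\]
For small $\delta$, the maximum is attained only by $\phi_j$ at $R^j$ for $j<J$, only by $\psi$ at $R^J$, and only by $\phi_J$ at $U$. Thus $g$ has exactly $2\kappa$ pieces, and $Q$ has the form~\eqref{eq:hinges}.

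Let $\hat\ell_t(x)=\ell_t(x)+\sum_{i<o(t)}\eta_i\psi(x_i)$. Let $F_t$ be the function~\eqref{eq:model} with each $\ell_u$ replaced by $\hat\ell_u$. As $\delta\to0$, the function $F_t$ converges uniformly on $X$ to~\eqref{eq:model}, so all of its minimizers converge to $x(t)$. We claim that, for small $\delta$, every $t\in\cT$ and every minimizer $\hat x$ of $F_t$ satisfy
\begin{equation}\label{eq:claim}
  Q=\hat\ell_t\ \text{in a neighborhood of }\hat x,\qquad F_t(\hat x)-c^T\hat x<Q(\hat x).
\end{equation}
In the inequality, the left side tends to zero by Step~2. The right side is at least $\eta_r\phi_{t_r}(\hat x_r)$, which has a positive limit by (F2).

For the first assertion, consider each coordinate. If $i\ge o$ and $t_i<J$, then $g=\phi_{t_i}$ near $\hat x_i$ by (F2) and~\eqref{eq:location}. If $i\ge o$ and $t_i=J$, then $\hat x_i>\omega$, so $g=0$ near $\hat x_i$.

Now let $i<o$. Then $\hat x_h<\omega$, and hence $\psi(\hat x_h)>0$, for every $h<o$. The state $u^o$ is the immediate predecessor of $t$. The function $\hat\ell_{u^o}$ must attain the maximum in $F_t$ at $\hat x$. Otherwise $F_t=F_{u^o}$ near $\hat x$, and by convexity $\hat x$ minimizes $F_{u^o}$. This is impossible for small $\delta$, because $x(u^o)\ne x(t)$ by~\eqref{eq:location}. Therefore
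\[
  0\ge\hat\ell_{u^i}(\hat x)-\hat\ell_{u^o}(\hat x)
   =\eta_i\phi_{J-1}(\hat x_i)+\sum_{h<i}\eta_h\psi(\hat x_h).
\]
It follows that $\phi_{J-1}(\hat x_i)\le0$, that is, $\hat x_i\ge R^J$. By (F3) and $\psi(\hat x_i)>0$, we have $g=\psi$ near $\hat x_i$. This proves~\eqref{eq:claim}. Fix such a $\delta$.

\emph{Step 5: the run.}
Since $c>0$, the first iterate is $(1,\dots,1)$. It generates $\hat\ell_{(0,\dots,0)}$. Since $c_i<\eta_i/R$, the second iterate is $(U,\dots,U)$. The first cut is negative there and $Q$ vanishes nearby, so this iteration generates the zero cut. The master now minimizes $F_t$ for the second state $t$. By~\eqref{eq:claim} and induction, the next $M-1$ iterations generate $\hat\ell_t$ for the remaining states in order, and none of them stops. At each of these $M+1$ iterates, $Q$ agrees locally with a prescribed affine function. This determines an open box of the grid.
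\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
\emph{The scenarios.}
Take the problem of Proposition~\ref{prop:counter}. For each coordinate $i$, form a path of scenarios $(i,1),\dots,(i,2\nu-1)$. Scenario $(i,2a-1)$, for $a\le\nu$, receives the hinges of coordinate $i$ with $(a-1)p<j<ap$. Scenario $(i,2a)$, for $a<\nu$, receives the hinge $j=ap$. The number of hinges per coordinate is $\nu p-1$ if $\nu p$ is even. Otherwise it is $\nu p-2$, and then $p\ge3$. Hence every hinge is assigned, and every path scenario has between $1$ and $p-1$ hinges. Let $f_s$ be their sum. The other scenarios are \emph{idle}, with $f_s=0$.

Each $f_s$ is the maximum of zero and $p-1$ affine functions $\alpha_j-\gamma_jx_i$, with repetitions allowed. With $\pi_s=1/N$, it has the form~\eqref{eq:sp}:
\begin{equation}\label{eq:lp}
  f_s(x)=\tfrac1N\min\{Ny_0: y_0-y_j=\alpha_j-\gamma_jx_i\ \ (1\le j<p),\ y\ge0\}.
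\end{equation}
The dual polyhedron is a simplex with $p$ vertices, and the coupling rank is $r$. Away from the breakpoints, every optimal dual solution yields the local affine piece of $f_s$.

\emph{The partitions.}
For $k\le M+1$, take a point $x$ in the $k$th box of Proposition~\ref{prop:counter}, and let
\[
  a_i=1+|\{a\in[\nu-1]:\beta_{ap}<x_i\}|.
\]
The partition $\cS^k$ consists of the idle singletons, the central aggregate $B^k=\{(i,2a_i-1):i\in[r]\}$, and the pairs
\[
  \{(i,2a-1),(i,2a)\}\quad(1\le a<a_i),\qquad \{(i,2a),(i,2a+1)\}\quad(a_i\le a<\nu).
\]
For $k>M+1$, use singletons. In a pair of the first kind, all breakpoints lie below $x_i$, so its cut has right side zero. In a pair of the second kind, all breakpoints lie above $x_i$, so the right side is $\sum_jw_{ij}(\beta_j-x_i)$, summed over its hinges. Thus each pair and each idle singleton has one \emph{fixed cut}, which it generates whenever it is used at a point of the corresponding box.

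\emph{Part (a).}
Suppose that $x^1,\dots,x^k$ lie in the prescribed boxes. We show that the image of the resulting master polyhedron under $(x,\theta)\mapsto(x,\theta_{[N]})$ is the single-cut master polyhedron
\[
  E=\{(x,\vartheta):x\in X,\ \vartheta\ge\ell_{[N],j}(x)\text{ for }j\le k\}.
\]
The image lies in $E$ by the retaining rule. Conversely, let $(x,\vartheta)\in E$. Choose $\theta$ so that all fixed cuts hold with equality, by solving for the variables successively along each path. Adding $\tau(1,-1,1,\dots,-1,1)$ along one path preserves these equalities and changes $\theta_{[N]}$ by $\tau$. We may therefore assume $\theta_{[N]}=\vartheta$. All total cuts then hold. The cut of $B^j$ is the $j$th total cut minus the fixed cuts of $\cS^j$, so it holds as well. Hence $(x,\theta)$ is feasible.

The master objective depends only on $(x,\theta_{[N]})$. Every master solution therefore projects to a solution of the single-cut master. Induction and Proposition~\ref{prop:counter} give (a).

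\emph{Part (b).}
Iteration~1 stores all of its cuts. It has $a_i=1$ for every $i$, so it uses every pair of the second kind. At iteration~2, return the optimal solution with $x^2=(U,\dots,U)$ and $\theta^2_s=\ell_{s,1}(x^2)$. Every path scenario has $\theta^2_s<0=f_s(x^2)$. Hence all aggregates are violated except the idle singletons, whose cuts are already stored. Here $a_i=\nu$, so every pair of the first kind is used.

From now on, all fixed cuts are in the master. In an iteration that lies in its prescribed box and does not stop, only $B^k$ can be violated, and so it is violated. By induction, the master contains the cuts of all earlier aggregates, and the argument for (a) applies to iterations $3,\dots,M+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Let $c=1/2$. All scenarios below are hinges or zero. We represent them by~\eqref{eq:lp} with $p=2$ and order the two dual vertices, so the cell number is at most two.

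(a) Let $f_1=(1-x)^+$ and $f_N=(3-x)^+$, and let the other scenarios be zero. Use a single aggregate in the first two iterations. They visit $x=0$ and $x=4$, and store $\theta_{[N]}\ge4-2x$ and $\theta_{[N]}\ge0$. The master then has value $1$, attained at $x=2$ with $\theta_{[N]}=0$.

Go through the nonempty sets $S\subseteq[N-1]$ in order of nonincreasing size. For each $S$, return $x=2$ with $\theta_s=-1$ on $S$, with $\theta_s=N$ on $[N-1]\setminus S$, and with $\theta_N$ chosen so that $\theta_{[N]}=0$. Use the partition $\{S,[N]\setminus S\}$. The set $S$ is violated. Its complement is not, since $\theta_{[N]\setminus S}=|S|\ge1=f_{[N]\setminus S}(2)$. Hence only $\theta_S\ge0$ is stored. Every earlier set contains an element outside $S$, so the returned point satisfies all earlier cuts. It has value $1$ and is therefore optimal. The iteration does not stop, since $Q(2)=1$. This gives $K\ge2+(2^{N-1}-1)$.

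(b) Let $\mu=\lfloor N/2\rfloor-1$, and label the scenarios in pairs $j,\bar\jmath$ for $j=0,\dots,\mu$. Let $f_j=(1-x)^+$ for all $j$, let $f_{\bar0}=(3-x)^+$, and let $f_{\bar\jmath}=\mu(1-x)^+$ for $j\ge1$. If $N$ is odd, the remaining scenario is zero and stays a singleton with $\theta_s=0$. Use singletons in iteration~1, at $x=0$. Use the pairs in iteration~2, at $x=4$, where all of them are violated. The master again has value $1$, attained at $x=2$.

Go through the sets $S\subseteq[\mu]$ with $1\le|S|\le L$ in order of nonincreasing size. Return $x=2$ and
\[
  (\theta_j,\theta_{\bar\jmath})=(-1,1)\quad(j\in S\cup\{0\}),\qquad
  (\theta_j,\theta_{\bar\jmath})=(\mu,-\mu)\quad(j\in[\mu]\setminus S).
\]
Use the aggregates $S$, $\{0,\bar\jmath\}$ for one $j\in S$, and $\{j,\bar\jmath\}$ for $j\in[\mu]\setminus S$, with singletons elsewhere. Only $S$ is violated, and its cut is $\theta_S\ge0$. The returned point satisfies the cuts of the first two iterations, and it is feasible and optimal as in (a).

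The point is also a vertex. The two singleton cuts and the pair cut of $\{0,\bar0\}$ are tight, and they determine $x,\theta_0,\theta_{\bar0}$. For every other pair, the pair cut and one singleton cut are tight, and they determine its two variables. After these iterations, complete the run with singletons and arbitrary optimal vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.}
We use $\sum_{j\le a}\binom Nj\le(eN/a)^a$ for $1\le a\le N$. For $a\le L$, we have $\Phi(a)\le p^L$ and $\Phi(a)\le2^Lp^r$. The second estimate and~\eqref{eq:upperany} give the upper bound in~\eqref{eq:dis}. If $L\le d$, the first estimate and~\eqref{eq:upperany} give the upper bound in~\eqref{eq:ret}. If $d<L$, it follows from~\eqref{eq:upperret}, since $\Phi(N)\le(eN/d)^dp^d$.

\emph{Lower bound in~\eqref{eq:ret}.}
Let $\nu=\lfloor(N+r)/(2r)\rfloor\ge1$. Then $r(2\nu-1)\le N<r(2\nu+1)\le3r\nu$, so
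\begin{equation}\label{eq:kappa}
  \kappa=\lfloor\nu p/2\rfloor\ge\nu p/3\ge Np/(9r).
\end{equation}
If $\kappa=1$, the claimed bound is at most one and holds trivially. Otherwise, apply Proposition~\ref{prop:path}. Its level is at most $\max\{r,2\}\le L$, and a solver that orders the dual vertices gives cell number at most $p$. We conclude that
\begin{equation}\label{eq:both}
  \min\{K_{\rm ret},K_{\rm dis}\}\ge\kappa^r\ge(N/(9r))^rp^r.
\end{equation}
Part (a) of the proposition gives the statement about fixed partitions and arbitrary optimal solutions.

\emph{Lower bound in~\eqref{eq:dis}.}
If $L=r$ or $N\le18L$, then $(N/(18L))^L\le(N/(9r))^r$, and~\eqref{eq:both} suffices. Assume that $L>r$ and $N>18L$. Let $\mu=\lfloor N/4\rfloor\ge N/5$. Apply the preceding construction with $N-2\mu\ge N/2$ scenarios, and call the run of Proposition~\ref{prop:path}(b) the \emph{base run}. By~\eqref{eq:kappa}, we have $\kappa\ge Np/(18r)>2$. Hence $\kappa\ge3$ and $M-1\ge\kappa^r$.

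Add $2\mu$ zero scenarios, labeled $j,\bar\jmath$ for $j\in[\mu]$, and rescale probabilities and costs so that the other functions $f_s$ are unchanged. In iterations~1 and~2, follow the base run and aggregate the new scenarios in pairs $\{j,\bar\jmath\}$. Iteration~1 stores $\theta_j+\theta_{\bar\jmath}\ge0$. At iteration~2, set the new variables to zero.

Consider a base iteration $k\in\{3,\dots,M+1\}$, with solution $(x^k,\theta^k)$ and violated aggregate $B^k$. Let $\gamma=f_{B^k}(x^k)-\theta^k_{B^k}>0$. Replace this iteration by one iteration for each set $S\subseteq[\mu]$ of size $L-r$, followed by one for $S=\emptyset$. In the iteration for $S$, return $(x^k,\theta^k)$ extended by
\[
  (\theta_j,\theta_{\bar\jmath})=(0,0)\quad(j\in S),\qquad
  (\theta_j,\theta_{\bar\jmath})=(\gamma,-\gamma)\quad(j\notin S).
\]
Use the aggregate $B^k\cup S$, the other aggregates of the base partition, the singletons $\{\bar\jmath\}$ for $j\in S$, and the pairs $\{j,\bar\jmath\}$ for $j\notin S$. This partition has level at most $L$. Only $B^k\cup S$ is violated, and its cut is
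\[
  \theta_{B^k}+\theta_S\ge\ell_{B^k,k}(x).
\]
For $S=\emptyset$, this is the cut that the base run stores.

We check that the returned point is optimal. It satisfies the pair cuts and the cuts of the base master. It satisfies the cuts inserted for earlier base iterations, because $\theta_j\ge0$ for all $j\in[\mu]$. An earlier set $S'$ for the same $k$ has an element outside $S$, so $\theta_{S'}\ge\gamma$ and its cut holds too. Thus the point is feasible, and its value is the optimal value of the base master. No smaller value is possible, since the master contains the base cuts and the pair cuts. The iteration does not stop, because the base iteration does not.

The length of the run is therefore at least
\[
  (M-1)\binom{\mu}{L-r}\ge\Big(\frac{Np}{18r}\Big)^r\Big(\frac{N}{5L}\Big)^{L-r}\ge\Big(\frac{N}{18L}\Big)^Lp^r.
\]

\emph{Simple recourse.}
For $p=2$, every scenario above is $w(\beta-x_i)^+$ with $w\ge0$. In place of~\eqref{eq:lp}, we may take $W=[I,-I]$ with $r$ rows, $T_s=I$, $h_s=\beta e_i$ and $q_s=(Nwe_i,0)$. Each $\Lambda_s$ then has at most two vertices, and the cuts used above are unchanged.
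\end{proof}

\section{Counting cells}
\label{app:cells}

The following lemma is the case $\mathbf k=\mathbf r=(1,\dots,1)$ of~\cite[Theorem~10]{bgt}. We include a direct proof, which combines the familiar lexicographic-minimum argument~\cite[Section~8.1]{matousek} with a dimension count.

\begin{lemma}\label{lem:cells}
For each $s\in[a]$, let $C_{s,1},\dots,C_{s,p}$ be pairwise disjoint convex subsets of $\R^d$. Then at most $\Phi(a)$ vectors $\sigma\in[p]^a$ satisfy $\bigcap_sC_{s,\sigma_s}\ne\emptyset$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of these vectors. Choose a point in each nonempty intersection, and replace each $C_{s,i}$ by the convex hull of the chosen points that it contains. This makes the sets compact and preserves $\Sigma$. Let $v_\sigma$ be the lexicographic minimum of $\bigcap_sC_{s,\sigma_s}$. These points are distinct, by disjointness.

The set $H$ of points lexicographically smaller than $v_\sigma$ is convex and misses $\bigcap_sC_{s,\sigma_s}$. By Helly's theorem, some subfamily of at most $d+1$ of the sets $H,C_{1,\sigma_1},\dots,C_{a,\sigma_a}$ has empty intersection. This subfamily must include $H$. Hence there is a set $I_\sigma\subseteq[a]$ with $|I_\sigma|\le d$ such that $H$ misses $\bigcap_{s\in I_\sigma}C_{s,\sigma_s}$.

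Define $\chi_\sigma(\tau)=\prod_{s\in I_\sigma}\mathbf 1[\tau_s=\sigma_s]$ for $\tau\in\Sigma$. We have $\chi_\sigma(\sigma)=1$, and $\chi_\sigma(\tau)=0$ whenever $v_\tau$ is lexicographically smaller than $v_\sigma$. The functions $\chi_\sigma$ are therefore linearly independent. Substitute $\mathbf 1[\tau_s=p]=1-\sum_{i<p}\mathbf 1[\tau_s=i]$. Each $\chi_\sigma$ becomes a linear combination of products of at most $d$ indicators $\mathbf 1[\tau_s=i]$, with distinct indices $s$ and with $i<p$. There are $\Phi(a)$ such products.
\end{proof}

\end{document}
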